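# Lossy Communication Gives a Linear Speed-Up, and Perfect Communication Does Not, for a Decentralized UCB Policy in Multi-Agent Bandit Problems with Shared Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n$ mobile agents that sample options placed on a spatial graph, in the model of Pankayaraj, Maithripala and Berg. Agents that sample one option in the same round see the same reward, so a duplicate sample adds regret but no information. All agents follow one upper confidence bound (UCB) rule, and each hears each other agent's current sample with probability $p$. We ask whether such a team divides the work of exploration. For Gaussian rewards and the standard UCB index on any connected graph, we prove that for every fixed $0<p<1$ the coefficient of $\log T$ in the regret of the whole team is bounded independently of $n$. At $p=1$ it is of order $n$, as it is without communication. For the distance-penalized index on a complete spatial graph we find the exact almost sure asymptotics. When $0<p<1$ the agents eventually explore one at a time, in a fixed cyclic order. The upper limit of their normalized exploration count decreases in $p$, and then jumps by a factor of exactly $n$ at $p=1$. The main tool is a Hardy inequality, which shows that independent message losses keep agents from crowding at the exploration threshold.

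## I. Introduction

This paper is about a multi-armed bandit problem in which identical mobile robots survey a set of sites and overhear one another's measurements. A site has one state at a given time, so two robots that measure it together learn no more than one would. Pankayaraj, Maithripala and Berg [1] introduced such a model, with an estimator that counts simultaneous samples once. They gave a decentralized UCB policy with logarithmic regret per agent, and argued that the regret falls as connectivity grows. Their explicit bound for the team is $n$ times the bound for one agent.

Communication has two opposing effects in this model. It supplies free samples. It also makes the agents' data alike, so that they want to explore at the same moments and duplicate one another's samples. We ask which effect prevails.

Logarithmic regret is necessary for one agent [2], and UCB policies attain it [3]. Most cooperative versions give each agent an independent reward, so no sample is ever wasted. This includes work on observing neighbors over fixed [4] and random [5], [6] networks. Even there, the UCB bound in [6] for links that succeed with a fixed probability $p<1$ grows linearly in $n$. Protocols with a leader [7] or with relayed messages [8] remove this growth by design.

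Shared rewards are standard in adversarial cooperation, where the players randomize [9]. In the stochastic setting the closest work is by Lancewicki, Rosenberg and Mansour [10], who call shared outcomes *non-fresh randomness*. They observe that optimistic agents with common data act alike, and recover a speed-up by adding randomized exploration. The idea that restricted communication can preserve useful diversity also appears in Zollman's simulations [11]. The late exploration episodes of a single UCB agent are studied by Boone [12].

We prove that UCB needs no such modification when the links are lossy. Any fixed loss rate in $(0,1)$ gives a speed-up linear in $n$, with no leader, relaying or added randomization. With perfect links the speed-up is bounded, even when the agents start from different priors in a fixed range. To our knowledge this is the first linear speed-up for uncoordinated UCB with shared rewards. It also shows that the monotonicity asserted in [1] fails.

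Section II defines the problem. Section III describes the policy and states the results, and Section IV evaluates them in an example. The proofs are in the appendix.

## II. The Multi-Agent Bandit Problem with Shared Rewards

There are $n\ge2$ agents and $K\ge2$ options.

**Assumption 1.**

(a) The options are the vertices of a known connected graph with unit edges, distance $d$ and diameter $\bar\tau$.

(b) The rewards $X_i^t\sim\mathcal N(\mu_i,1)$ are independent over $i$ and $t$. Every agent that samples $i$ in round $t$ receives $X_i^t$. There is a unique best option $i_*$, with mean $\mu_*$, and $\Delta_i=\mu_*-\mu_i$.

(c) Agent $j$ has a prior estimate $\bar x_{ij}$ of option $i$. These $nK$ numbers are distinct, and $|\bar x_{ij}-\bar x_{ik}|\le b$ for all $i,j,k$.

In [1] the priors are drawn at random, and any continuous law makes them distinct. Some such condition is needed, because agents with the same priors and starting vertex can move in lockstep forever.

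Agent $j$ *records* $X_i^t$ if it, or an agent that it hears in round $t$, samples $i$ in that round. The value is recorded once, however many agents report it. Let $N_{ij}(t)$ be one plus the number of these records up to round $t$. Let $\widehat X_{ij}^t$ be the average of the prior and the records.

For example, suppose three agents all hear one another. If they sample $i$ in three different rounds, each gains three records. If they sample it together, each gains one. The team loses $3\Delta_i$ in both cases.

**Definition 1.** Let $M_i(T)$ be the number of samples of $i$ taken by all agents up to round $T$, duplicates included. The *network regret* is
$$R(T)=\sum_{i\ne i_*}\Delta_i\,\mathbb E M_i(T).$$

As in [1], only samples are charged.

## III. The UCB Policy under Lossy and Perfect Communication

### A. Motion and Option Selection

Fix $\psi>4$ and $\alpha\ge0$, and put $\Psi(t)=\psi\log(t+1)$. After round $t$, an agent $j$ at vertex $v$ computes the index of [1],
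$$Q_{ij}^t=\widehat X_{ij}^t+\sqrt{\frac{a\,\Psi(t)}{N_{ij}(t)}},\qquad a=\frac{1+\alpha\bar\tau}{1+\alpha\, d(v,i)}.$$
Its *target* is an option of largest index. In the next round it takes one step along a shortest path to the target, or stays if it is already there. It samples if it is then at the target.

All results below concern the following two cases.

- **Case A.** The graph is arbitrary and $\alpha=0$. Then $a=1$, which is the standard UCB index.
- **Case B.** The graph is complete and $\alpha>0$. Then $a=1+\alpha$ at the agent's own vertex, and $a=1$ elsewhere.

For $i\ne i_*$ put $D_{ij}=N_{ij}(\mu_*-\widehat X_{ij})$ and $W_{ij}=D_{ij}/\sqrt{N_{ij}}$. Thus $W_{ij}$ measures the evidence that $j$ holds against $i$, and
$$Q_{ij}-\mu_*=\frac{\sqrt{a\Psi}-W_{ij}}{\sqrt{N_{ij}}}.\tag{1}$$

### B. Communication

In each round, each agent hears each other agent independently with probability $p$. This is the Erdős–Rényi protocol of [1]. The case $p=1$ is also the adaptive protocol of [1] with $n-1$ neighbors allowed.

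We measure the team's exploration of $i\ne i_*$ by
$$\Lambda_i(T)=\Delta_i^2M_i(T)/\Psi(T).$$
In Case A, Lemma 1(d) below gives $\Lambda_i\to n$ when $p=0$. So $\Lambda_i$ expresses the team's exploration in units of one isolated agent.

### C. Regret Analysis

Limits are taken as time tends to infinity with $n$ and $p$ fixed. Call a round *exploring* if some agent samples a suboptimal option in it. The first lemma adapts the usual UCB estimates [3].

**Lemma 1.** *There are an integer $L$ and an integrable random variable $Z$ such that, almost surely, the following hold for all $j$ and all $i\ne i_*$.*

*(a) $M_i(T)\le4n(1+\alpha)\Psi(T)/\Delta_i^2+Z$ for all $T$.*

*(b) In any $L$ consecutive non-exploring rounds, $j$ targets $i_*$ at least once.*

*(c) $\mu_*\le Q^t_{i_*j}\le\mu_*+t^{-1/3}$ for large $t$.*

*(d) $D_{ij}/N_{ij}\to\Delta_i$ and $N_{ij}\ge(1-o(1))\Psi/\Delta_i^2$. In rounds when $j$ samples $i$, also $N_{ij}\le(1+\alpha+o(1))\Psi/\Delta_i^2$.*

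Split the exploring rounds into *episodes* by cutting at every gap of at least $L$ non-exploring rounds. For an episode whose first round is $t$, write $w=\sqrt{\Psi(t)}$ and $\delta=t^{-1/4}$.

**Lemma 2.** *Almost surely, every sufficiently late episode has these properties.*

*(a) From $L$ rounds before it to $L$ rounds after it, $W_{ij}>\sqrt a\,w+\delta$ implies $Q_{ij}<Q_{i_*j}$, and $W_{ij}<\sqrt a\,w-\delta$ implies $Q_{ij}>Q_{i_*j}$.*

*(b) Just before it, every $W_{ij}$ is at least $w-\delta$, and exactly one pair $(i,j)$ has $W_{ij}\le w+\delta$. This agent $j$, the opener, is the only one to sample $i$ in the first round. No other suboptimal option is sampled in the episode.*

Thus every late episode begins with one agent. A few lucky rewards can then draw in every listener whose evidence is close to the threshold $w$. The next lemma will limit the number of such listeners. For $\ell\ge1$ define
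$$\mathcal R_\ell=\{(N,D)\in\mathbb Z\times\mathbb R:\ N\ge1,\ D\ge\sqrt{\ell N}\},\qquad G_\ell(N,D)=(D^2/\ell-N)^+.$$
Here $\mathcal R_\ell$ is the region above the threshold $\sqrt\ell$, and $G_\ell$ measures the distance to its boundary.

**Lemma 3.** *Fix real numbers $D_0,\xi_1,\dots,\xi_S$, and let $\varepsilon_s$ be independent Bernoulli$(q_s)$ variables. Put $z_0=(1,D_0)$ and $z_s=z_{s-1}+\varepsilon_s(1,\xi_s)$. Fix a set $O$ of indices at which $q_s=p$ and $\xi_s\le0$, and fix levels $\ell_s\ge1$ for $s\in O$. With $\lambda=p(1-p)/8$, let*
$$F=\prod_{s\in O}\mathbb I\{z_{s-1}\in\mathcal R_{\ell_s}\}\exp\frac{\lambda}{(2+G_{\ell_s}(z_{s-1}))^2}.$$
*Then $\mathbb EF\le2B\sqrt{S+1}$ for any $B\ge1+|D_0|+\sum_s|\xi_s|$.*

The bound is polynomial in $S$ however the levels move. For $n$ agents it will therefore contribute only $O(n\log S)$ to a count of order $S$.

**Theorem 1 (lossy links).** *In Case A with $0<p<1$, almost surely*
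$$\frac{n}{1+(n-1)p}\le\liminf\Lambda_i\le\limsup\Lambda_i\le\frac{C(\Delta_i)}{p^3(1-p)}\log\frac2{1-p},$$
*where $C(\Delta_i)$ depends only on $\Delta_i$.*

**Theorem 2 (perfect links).** *In Case A with $p=1$, almost surely $\liminf\Lambda_i\ge c\,n$. Here $c=c(\Delta_i,b,\bar\tau)>0$, and $c\to1$ as $\Delta_i\to0$.*

For small gaps, perfect communication is thus almost as bad as none. With the distance penalty the constants can be found exactly.

**Theorem 3 (distance penalty).** *In Case B the following hold almost surely.*

*(a) Let $0<p<1$. Eventually each episode of option $i$ has a single sampler, and the agents take these episodes in a fixed cyclic order. Let $r>1$ be the unique solution of*
$$\frac p{r-1}+\frac{1-p}{r^n-1}=\frac1\alpha,\tag{2}$$
*and put $\theta=\alpha/(r-1)$. Then $\liminf\Lambda_i=\theta$ and $\limsup\Lambda_i=\theta+\alpha$.*

*(b) If $p=1$, then $\limsup\Lambda_i=n(1+\alpha)$.*

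**Remark 1.** Since $r^n-1\ge n(r-1)$, equation (2) gives $n/(1+(n-1)p)\le\theta<1/p$. The lower bound is approached as $\alpha\downarrow0$. Also, $\theta$ decreases in $p$ and tends to $1$ as $p\uparrow1$. So $\limsup\Lambda_i$ falls to $1+\alpha$ and is then multiplied by $n$ at $p=1$.

**Corollary 1.** *In either case, fix the graph, the means, $\alpha$, $\psi$ and $b$. For $0<p<1$, the quantity $\limsup R(T)/\log T$ is bounded uniformly in $n$. For $p=1$, we have $\liminf R(T)/\log T\ge c'n$ with $c'>0$ independent of $n$.*

## IV. Numerical Example

Take Case B with $\alpha=1$ and the team size $n=20$ used in [1]. The values below are computed from Theorem 3; they are not simulated.

| $p$ | 0.2 | 0.5 | 0.8 | 0.99 | 1 |
|---|---|---|---|---|---|
| $\limsup\Lambda_i$ | 5.90 | 3.00 | 2.25 | 2.01 | 40 |

A lone agent has the value $2$. Twenty agents that lose one message in a hundred eventually explore about as much, in total, as that one agent.

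## V. Conclusion

With shared rewards, cooperation among identical UCB agents depends on their holding different data. Independent message losses keep the data different enough to give a linear speed-up. Under perfect communication only the priors separate the agents, and bounded differences in priors do not suffice.

The results are asymptotic, and the time at which they take hold may depend on $n$ and $p$. Theorem 1 is sharp in its dependence on $n$, but we do not claim this for $p$ or $\Delta_i$. We have not treated a positive distance penalty on an incomplete graph, where a trip to one option can change the records of others.

## Appendix

We use two standard facts [13].

- *Martingale strong law.* A sum of $S$ martingale differences with uniformly bounded variances is almost surely $o(S)$.
- *Lévy's Borel–Cantelli lemma.* Almost surely, adapted events occur infinitely often exactly when the sum of their conditional probabilities diverges.

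Whether an agent records a reward is independent of that reward's value. Hence its successive records of an option are i.i.d., also when counted from a stopping time.

### A. The Structure of Late Exploration

**Proof of Lemma 1.** Call $t$ *bad* if $|\widehat X_{ij}^t-\mu_i|>\sqrt{\Psi(t)/N_{ij}(t)}$ for some $i,j$. A union bound over the possible values of $N_{ij}(t)$ shows that this has probability at most $t^{1-\psi/2+o(1)}$, which is summable. Let $Z$ be $n$ times the number of bad times.

At any other time $Q_{i_*j}\ge\mu_*$, and a suboptimal target $i$ must satisfy $\Delta_i\le2\sqrt{(1+\alpha)\Psi/N_{ij}}$. Every sample of $i$ by $j$ increases $N_{ij}$, so (a) follows.

In Case A, while an agent's records stay fixed, its indices are almost surely distinct affine functions of $\sqrt{\Psi(t)}$. Each pair crosses at most once, so the target changes at most $K^2$ times. A target held for $K$ rounds is sampled. With $L=K(K^2+1)$, the agent therefore records something in any $L$ consecutive rounds. The same argument applied to the suboptimal indices alone proves (b). In Case B both statements are immediate, since every agent samples its target in every round.

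It follows that $N_{i_*j}(t)\ge t/L-O(\log t)$. There are finitely many bad times, so (c) holds.

By (a), for large $t$ the interval $[t/2,t]$ contains $L$ consecutive non-exploring rounds, and $N_{ij}=O(\log t)$. By (b), (c) and (1), we have $W_{ij}\ge\sqrt{\Psi(t)}-o(1)$ during those rounds. Thus $N_{ij}\to\infty$, and the strong law gives $W_{ij}\sim\Delta_i\sqrt{N_{ij}}$. This proves the first two claims of (d). For the last, (c) and (1) show that a late sample requires $W_{ij}\le\sqrt{(1+\alpha)\Psi}$. ∎

**Proof of Lemma 2.** By Lemma 1(a), the episode lasts $O(\log t)$ rounds. In the stated window, $\sqrt\Psi=w+O(t^{-1}\log t)$ and $N_{ij}=O(\log t)$. Part (a) now follows from (1) and Lemma 1(c).

Next we show that the values $W_{ij}$ are separated. Fix distinct pairs $(i,j)$ and $(i',k)$. Consider the $u$-th exploring round, after which all counts of suboptimal options are at most $u+1$. Condition on the past, and on the actions and links of this round. The new value of $W_{ij}-W_{i'k}$ is Gaussian with standard deviation at least $\frac12(u+1)^{-3/2}$, with two exceptions:

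- Neither pair gains a record. Then the difference is unchanged.
- Both pairs gain a record, $i=i'$, and both had the same count $N$. Then the difference is multiplied by $\sqrt{N/(N+1)}$.

In a non-exceptional round the difference is almost surely nonzero. Its absolute value is below $u^{-3}$ with probability $O(u^{-3/2})$, so this happens finitely often. A run of exceptional rounds multiplies it by at least $(u+1)^{-1/2}$, since the factors telescope. It is nonzero initially by Assumption 1(c). As $u=O(\log t)$, eventually
$$|W_{ij}-W_{i'k}|\ge(\log t)^{-5}>2\delta.$$

Lemma 1(b) and part (a) give $W_{ij}\ge w-\delta$ for every pair just before the episode. The first sample of any suboptimal option $i$ in the episode is chosen with $a=1$, and with the records of $i$ still unchanged. Its sampler $j$ therefore had $W_{ij}\le w+\delta$ just before the episode. By separation, exactly one pair has this property. ∎

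### B. A Walk Near a Moving Threshold

**Proof of Lemma 3.** Let $U$ be uniform on $[0,1/(2B)]$, independent of the walk, and put $z_s'=z_s+(0,U)$. If $z_s\in\mathcal R_\ell$, then $z'_s\in\mathcal R_\ell$ and $G_\ell(z_s')\le G_\ell(z_s)+1$. Hence $F\le\prod_{s\le S}\phi_s(z'_{s-1})$, where
$$\phi_s=\mathbb I_{\mathcal R_{\ell_s}}\exp\big(\lambda(1+G_{\ell_s})^{-2}\big)\ \text{ for }s\in O,\qquad\phi_s=1\ \text{ otherwise.}$$

Give $\mathbb Z\times\mathbb R$ the product of counting and Lebesgue measure, and let $T_s$ translate functions by $(1,\xi_s)$. Let $f_0$ be the density of $z_0'$, and define
$$f_s=\big((1-q_s)I+q_sT_s\big)(\phi_sf_{s-1}).$$
Then $\mathbb EF\le\int f_S$. We claim that $\|f_s\|_2\le\|f_{s-1}\|_2$. For $s\notin O$ this is the triangle inequality.

For $s\in O$, write $h=\phi_sf_{s-1}$ and $G=G_{\ell_s}$. Expanding the square gives
$$\|f_s\|_2^2=\|h\|_2^2-p(1-p)\|h-T_sh\|_2^2.$$
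Hardy's inequality [14] states that a real sequence with $h_0=0$ satisfies
$$\sum_{k\ge1}(h_k-h_{k-1})^2\ge\frac14\sum_{k\ge1}\frac{h_k^2}{k^2}.$$

Since $\xi_s\le0$, each line $z+\mathbb Z(1,\xi_s)$ meets $\mathcal R_{\ell_s}$ in a finite run of consecutive points. Number these points $1,2,\dots$, starting from the one with the largest $N$. A step along the line raises $N$ by one and does not raise $D$, so the number assigned to a point $z$ is at most $1+G(z)$. Apply Hardy's inequality on each line and integrate over the lines. This gives
$$\|h-T_sh\|_2^2\ge\frac14\int h^2(1+G)^{-2}.$$
Using $1-x\le e^{-x}$, we obtain
$$\|f_s\|_2^2\le\int h^2\exp\big(-2\lambda(1+G)^{-2}\big)\le\|f_{s-1}\|_2^2.$$

Finally, $\|f_0\|_2=\sqrt{2B}$, and $f_S$ is supported in $\{1,\dots,S+1\}\times[-B,B]$. The Cauchy–Schwarz inequality gives $\int f_S\le2B\sqrt{S+1}$. ∎

### C. Regret Bounds

Fix $i\ne i_*$ and drop it from subscripts. An *$i$-round* is a round in which someone samples $i$. Let $S$ be the number of $i$-rounds so far. In the $s$-th of them, let $m_s$ be the number of samplers and $\mu_*-\xi_s$ the reward. We may generate the i.i.d. $\mathcal N(\Delta,1)$ sequence $\xi$ in advance, independently of the links and of the other options.

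Let $\varepsilon_{js}$ indicate that $j$ records this reward. Given the past and the set of samplers, these indicators are independent. The mean $\nu_{js}$ of $\varepsilon_{js}$ is $1$ for a sampler, and is $q_s=1-(1-p)^{m_s}\ge p$ for any other agent. The martingale strong law gives
$$N_j=\sum_{s\le S}\nu_{js}+o(S).\tag{3}$$
Applying this and Lemma 1(d) to the latest sampler gives
$$S\le(1+\alpha+o(1))\frac{\Psi}{p\Delta^2}.\tag{4}$$
The first round of an episode is an *opening* if it is an $i$-round.

**Proof of Theorem 1.** Below, $C$ denotes constants that depend only on $\Delta$.

*Step 1: the counts.* We show that for $0<p\le1$ and every $j$,
$$N_j\sim\Psi/\Delta^2.\tag{5}$$
Let $k$ be the latest sampler. When $j$ last sampled $i$, or at time zero if it never did, Lemma 1(d) gives $N_j\le N_k+o(\Psi)$. Since then, $\nu_{js}\le\nu_{ks}$. By (3), the inequality $N_j\le N_k+o(\Psi)$ still holds. Lemma 1(d) now gives (5).

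We have $\sum_j\nu_{js}\le m_s(1+(n-1)p)$ and $M=\sum_{s\le S}m_s$. Summing (3) over $j$ therefore proves the lower bound of the theorem.

*Step 2: agents far from the threshold rarely join.* Suppose the $e$-th opening is in round $t$, and give it the level $\ell=\max\{1,\lfloor\Psi(t)\rfloor-1\}$. Let $(N_j,D_j)$ be the states just before it, and put
$$G_j=G_\ell(N_j,D_j),\qquad V_e=\sum_j(2+G_j)^{-2}.$$
For late openings, Lemma 2 shows that every $(N_j,D_j)$ lies in $\mathcal R_\ell$.

Let $\zeta_1,\zeta_2,\dots$ be the values of $\xi$ that $j$ records from this round on. By Lemma 2(a), agent $j$ can sample in this episode, after $k$ such records, only if
$$D_j+\sum_{h\le k}\zeta_h\le\sqrt{(\ell+3)(N_j+k)}\le D_j+\frac{3D_j}{2\ell}+\frac{(k-G_j)\ell}{2D_j}.$$
The second inequality is the AM–GM inequality for $1+3/\ell$ and $\ell(N_j+k)/D_j^2$. By (5), $\ell/D_j\to\Delta$. So for late openings the sample requires
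$$\sum_{h\le k}\Big(\zeta_h-\frac{3\Delta}4\Big)\le\frac3\Delta-\frac{\Delta G_j}4.\tag{6}$$

Let $H_e$ count the samples of $i$, by all agents from opening $e$ until just before opening $e+1$, for which (6) holds. Then $M\le\sum_eH_e+O(1)$, where sums over $e$ run over the openings so far.

Each sample creates a record, so an agent uses each value of $k$ at most once. The Chernoff bound with parameter $\Delta/4$ shows that (6) has conditional probability at most
$$\exp(3/4-\Delta^2G_j/16-\Delta^2k/32).$$
Given the history before opening $e$, the variable $H_e$ thus has mean at most $CV_e$ and second moment at most $Cn^2$.

Let $\xi_{(e)}$ be the value of $\xi$ at opening $e$. It is independent of that history, and is nonpositive with a positive probability that depends only on $\Delta$. Two applications of the martingale strong law give
$$M\le C\sum_eV_e\,\mathbb I\{\xi_{(e)}\le0\}+o(S).\tag{7}$$

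*Step 3: comparison with independent agents.* Condition on the whole sequence $\xi$. Given the past and any set of $m$ samplers, a vector $(\varepsilon_j)_j$ has probability at most
$$q^{-m}\prod_{j=1}^nq^{\varepsilon_j}(1-q)^{1-\varepsilon_j},\qquad q=1-(1-p)^m.$$
This bound does not depend on which agents sample. Moreover $q^{-m}\le e^{1/p}$, because
$$-\log q\le\frac{1-q}{q}\le\frac1{e^{mp}-1}\le\frac1{mp}.$$
Hence any specified sequence $(m_s,(\varepsilon_{js})_j)_{s\le S}$ has probability at most $e^{S/p}$ times the probability of the same indicators under independent Bernoulli$(q_s)$ draws.

A *marking* consists of a set $O\subseteq\{s\le S:m_s=1,\ \xi_s\le0\}$ and a nondecreasing sequence of integer levels $(\ell_s)_{s\in O}$ in $[1,2\Delta^2S]$. There are at most $2^S\cdot2^{S+2\Delta^2S}\le e^{CS}$ markings. For a given marking, let $F_j$ be the functional of Lemma 3 evaluated on the path of agent $j$. Define
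$$Y_S=\prod_{s\le S}\frac1{2m_s^2}\ \sum_{\text{markings}}\ \prod_{j=1}^nF_j.$$

Put $B=1+\max_j|D_j(0)|+\sum_{s\le S}|\xi_s|$, which is almost surely $O(S)$. Fix a sequence $(m_s)$ and a marking. Under independent draws the $F_j$ are independent, and Lemma 3 applies to each. Sum over markings and over sequences $(m_s)$, using $\sum_m1/(2m^2)<1$. This gives
$$\mathbb E[Y_S\mid\xi]\le e^{S/p+CS}\big(2B\sqrt{S+1}\big)^n.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely
$$\log Y_S\le CS/p+O(n\log S).$$

Now mark the late openings with $\xi_{(e)}\le0$, using the levels of Step 2. For large $S$ this is a marking: Lemma 2 gives $m_s=1$ at these openings, and (5) with $N_j\le S+1$ gives $\Psi\le2\Delta^2S$. All the indicators in the $F_j$ equal one. Keep only this term of $Y_S$ and use the concavity of the logarithm to get
$$\lambda\sum_eV_e\,\mathbb I\{\xi_{(e)}\le0\}\le\frac{CS}p+2S\log\frac MS+o(S).\tag{8}$$

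*Step 4: conclusion.* By (7) and (8), the ratio $x=M/S$ eventually satisfies
$$x\le A(1/p+\log x),\qquad A=\frac C{p(1-p)}.$$
Since $\log x\le x/(2A)+\log(2A)$, we get $x\le2A(1/p+\log(2A))$. By (4), $\Lambda_i\le(1+o(1))x/p$, which gives the upper bound. ∎

**Proof of Theorem 2.** After the $s$-th $i$-round every agent has $N_j=s+1$, and the $D_j$ differ by at most $b$. Fix an integer $k_0$. Call $s$ *attractive* if, for some $1\le k\le k_0$,
$$\sum_{h=s-k+1}^s(\Delta/2-\xi_h)\ge b+1/k_0.$$

Let $s$ be late and attractive, and let $\Psi$ denote its value in the $s$-th $i$-round. A sampler in $i$-round $s-k+1$ had $D\le\sqrt{\Psi(s-k+1)}$ beforehand, where the expression under the root is a product. By (5),
$$\sqrt\Psi\,\big(\sqrt{s+1}-\sqrt{s-k+1}\big)\to k\Delta/2.$$
So after $i$-round $s$, every agent has $D_j\le\sqrt{\Psi N_j}-1/(2k_0)$. By Lemma 2, every agent then targets $i$.

If $\bar\tau$ successive indices are attractive, these $i$-rounds are consecutive in time, since the current sampler stays. All agents move toward $i$ after each of them, so all $n$ agents sample in the next $i$-round.

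Extend $\xi$ to a two-sided i.i.d. sequence and put $U_s=\sup_{k\ge1}\sum_{h=s-k+1}^s(\Delta/2-\xi_h)$. The ergodic theorem, followed by $k_0\to\infty$, gives
$$\liminf M/S\ge cn,\qquad c=\mathbb P\big(\min\{U_1,\dots,U_{\bar\tau}\}>b\big)>0.$$
Also $S\sim\Psi/\Delta^2$ by (5).

Write the increments $\Delta/2-\xi_h$ as standard Gaussians minus $\Delta/2$. As $\Delta\downarrow0$, each $U_s$ increases to the supremum of a centered Gaussian walk, which is infinite. Hence $c\to1$. ∎

**Proof of Theorem 3.** Number the episodes of $i$ by $e$, and let $x_e$ be the value of $w^2/\Delta^2$ for episode $e$.

*Step 1: growth.* By Lemmas 1(d) and 2, the opener starts with count $(1+o(1))x_e$, and all counts are at least $(1-o(1))x_e$. An agent that begins sampling $i$ continues until its count is $(1+\alpha+o(1))x_e$.

The episode therefore has at least $(\alpha-o(1))x_e$ rounds. By (3) and (4), every count grows by at least $(p\alpha-o(1))x_e$. The last sampler ends with count $(1+\alpha+o(1))x_e$. Hence
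$$1+p\alpha-o(1)\le x_{e+1}/x_e\le1+\alpha+o(1).\tag{9}$$

*Step 2: proof of (b).* Let $p=1$, and suppose the first value of $\xi$ in a late episode is at most $-b-1$. After it, every agent has $W_j<w-\delta$. All agents join, and the episode contributes $(n\alpha-o(1))x_e$ samples.

The first values of successive episodes are i.i.d., so arbitrarily long runs of such episodes occur infinitely often. By (9),
$$\limsup\Lambda_i\ge n\alpha\sum_{h\ge0}(1+\alpha)^{-h}=n(1+\alpha).$$
Lemma 1(d) gives the reverse inequality.

*Step 3: eventually there is one sampler.* Let $0<p<1$. Constants in this step may depend on $n,p,\alpha,\Delta$.

At opening $e$, consider the *solo run* in which only the opener $j$ samples $i$, using the actual rewards and links. It stops when $W_j>\sqrt{1+\alpha}\,w$, or after $\lceil2\alpha x_e\rceil$ rounds. Call $e$ *clean* if:

1. The run ends by crossing the threshold, lasts at least $\alpha x_e/2$ rounds, and never has $W_j$ within $\delta$ of $\sqrt{1+\alpha}\,w$.
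2. Every listener $k\ne j$ keeps $W_k>w+\delta$.
3. The $n$ final values of $W$ are pairwise more than $x_e^{-1/4}$ apart.

By Lemma 2, a late clean episode coincides with its solo run. By (9), the run ends before the next opening for all but finitely many $e$. Declare those exceptions clean, so that cleanliness is always decided before the next opening.

The estimates below are conditional on the history before opening $e$. They use only the starting states, which for large $e$ are controlled by Lemmas 1(d) and 2 and by (4).

*Condition 1.* By Kolmogorov's inequality, the crossing time lies in $[\alpha x_e/2,2\alpha x_e]$ with probability $1-O(1/x_e)$. Each step lands in the forbidden band with probability $O(\delta\sqrt{x_e})$, and $\delta$ is exponentially small in $x_e$. So condition 1 fails with probability $O(1/x_e)$.

*Condition 2.* A listener's margin $D_k-(w+\delta)\sqrt{N_k}$ starts positive. Each record $\xi$ changes it by at least $\xi-3\Delta/4$. A walk with these increments, started at $u>0$, ever becomes nonpositive with probability at most $e^{-\Delta u/2}$.

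With probability bounded below, everyone hears the first sample and it lifts all margins above $(2/\Delta)\log(2n)$. So condition 2 has probability at least some $c_0>0$. If episode $e-1$ was clean, the margins start above $c_1x_e^{1/4}$ for some $c_1>0$. Condition 2 then fails with probability $O(1/x_e)$.

*Condition 3.* We use the chain argument for the Littlewood–Offord problem [15], [16]. Every pair of agents contains a listener $k$. With probability $1-O(1/x_e)$, at least $c_2x_e$ of the first $\alpha x_e/2$ rounds have $\xi\le-1$, for some $c_2>0$. Condition on rewards for which this and condition 1 hold. Condition also on all links except those from $j$ to $k$ in these rounds.

The final $W_k$ is now a function of the subset $J$ of these rounds that $k$ hears, and the other final values are fixed. Adding a round to $J$ lowers a nonnegative $W_k$ by at least $c_3x_e^{-1/2}$, for some $c_3>0$, and keeps a negative $W_k$ negative. So a chain of subsets has $O(x_e^{1/4})$ members that put $W_k$ in a given positive interval of length $2x_e^{-1/4}$.

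Given its size, $J$ is uniform, and each size has probability $O(x_e^{-1/2})$. Averaging over a uniformly random maximal chain shows that the interval has probability $O(x_e^{-1/4})$. Under conditions 1 and 2 all final values exceed $w$, so only positive intervals matter. Thus conditions 1 and 2 hold while condition 3 fails with probability $O(x_e^{-1/4})$.

We have shown that a late episode is clean with conditional probability at least $c_0/2$. After a clean episode, the next one fails to be clean with conditional probability $O(x_e^{-1/4})$, which is summable by (9). By Lévy's lemma, infinitely many episodes are clean, and only finitely many clean episodes are followed by one that is not. So all late episodes are clean.

*Step 4: cyclic order.* Let $y_k$ be the number of samples of $i$ taken by agent $k$. Step 3 and (3) give
$$N_k=(1-p)y_k+pM+o(M).\tag{10}$$
Since $p<1$, the opener's value of $y$ is within $o(x_e)$ of the smallest. It then grows by $(\alpha+o(1))x_e$.

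Let $\rho_e=\max_ky_k-\min_ky_k$ just before episode $e$. Then $\rho_{e+1}\le\max\{\rho_e,(\alpha+o(1))x_e\}$, and hence $\rho_e\le(\alpha+o(1))x_{e-1}$. After episode $e$, the opener's value of $y$ therefore exceeds every other by at least $\alpha(x_e-x_{e-1})-o(x_e)$. By (9), this is at least a fixed positive fraction of $x_{e+n}$.

At each of the next $n-1$ openings, some other agent has not sampled $i$ since episode $e$. So the opener of episode $e$ opens none of them. Any $n$ consecutive late episodes thus have distinct openers, and the order is cyclic.

*Step 5: the growth ratio.* Applying (10) to the opener gives
$$x_e=\sum_{h=1}^{e-1}\beta_hx_{e-h}+o(x_e),\qquad\beta_h=\alpha\big(p+(1-p)\mathbb I\{n\text{ divides }h\}\big)>0.$$

Let $\bar r=\limsup x_{e+1}/x_e$. By (9), there is a subsequence along which $x_{e+h}/x_e\to g_h$ for every integer $h\le1$, with $g_0=1$ and $g_1=\bar r$. Dominated convergence gives $g_0=\sum_{h\ge1}\beta_hg_{-h}$ and $g_1=\sum_{h\ge1}\beta_hg_{1-h}$. Therefore
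$$0=\bar rg_0-g_1=\sum_{h\ge1}\beta_h(\bar rg_{-h}-g_{1-h}).$$
Every term is nonnegative, so every term vanishes and $g_{-h}=\bar r^{-h}$. Hence $\sum_h\beta_h\bar r^{-h}=1$, which is (2). The same argument applies to the lower limit, so $x_{e+1}/x_e\to r$.

Just before episode $e$, we now have $M\sim\alpha x_e/(r-1)=\theta x_e$. Just after it, $M\sim(\theta+\alpha)x_e$. Since $\Lambda_i$ decreases between episodes and $\Psi$ is asymptotically constant within each, part (a) follows. ∎

**Proof of Corollary 1.** By Lemma 1(a), the variables $\Lambda_i(T)$, $T\ge1$, have an integrable majorant. The reverse Fatou lemma, with Theorems 1 and 3(a) and Remark 1, proves the claim for $0<p<1$. Fatou's lemma and Theorem 2 prove the claim for $p=1$ in Case A.

For $p=1$ in Case B, take the first opening with $\Psi(t)\ge\Psi(T)/(2+2\alpha)$. By (9), its episode ends before $T$ with probability tending to one. Its first value of $\xi$ is at most $-b-1$ with a positive probability that depends only on $b$ and $\Delta$. On that event, Step 2 of the preceding proof shows that it contributes at least $(n\alpha-o(1))\Psi(T)/((2+2\alpha)\Delta^2)$ samples. Taking expectations completes the proof. ∎
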